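# The Worst-Case Impact of Sampling and Computation on Stabilization in the Stochastic LQR Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive dynamic programming (ADP) for the stochastic linear quadratic regulator (LQR) starts from a mean-square stabilizing gain and uses states sampled at a sufficiently small period $h$. We study how demanding these two requirements can be for linear systems with state- and control-dependent noise. We give a fully actuated system with $n$ states and coefficients in $\{0,1,4\}$ that continuous feedback can stabilize at any decay rate, but that no controller reading the state with period $h>2^{-2^{n-1}}$ can stabilize. Among stabilizable systems with $n$ states, $n$ inputs and rational data of polynomial bit length, the worst-case period lies between $2^{-2^{Cn^2}}$ and $2^{-2^{cn^2/\log n}}$ for large $n$. We also prove that deciding whether a stabilizing gain exists is at least as hard as testing the sign of an arithmetic circuit (PosSLP) and as solving simple stochastic games. With coefficients in $\{0,\frac12,1,2\}$, estimating the best mean-square growth rate with additive error below $1/12$ is at least as hard as solving parity games. All lower bounds hold even when the model is known.

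## 1. Introduction

Many systems to which reinforcement learning is applied evolve in continuous time, with noise whose intensity grows with the state and the control effort. The basic model for them is the stochastic LQR problem with multiplicative noise. ADP solves it without a model, by running policy iteration (PI) on measured trajectories (Jiang and Jiang, 2011; Bian et al., 2016).

Sensors report only at discrete times. W. Cao et al. (2024) asked how the sampling period $h$ affects the learned controller, and obtained an $O(h)$ error bound for a fixed system with a known stabilizing gain. Yao and Zhu (2026) give finite-sample bounds for additive noise. Cheng and Chen (2026) study the sampling rate needed for stabilization under control-linear noise, and X. Cao et al. (2026) use PI to search for an initial stabilizing gain. We ask how small $h$ may have to be as the system grows, and how much computation the initial gain may require.

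One might expect reassuring answers. A stabilizable noise-free system remains stabilizable under sampling for all but countably many periods (Kalman et al., 1963). With noise, mean-square stabilizability (Willems and Willems, 1976) is equivalent to a linear matrix inequality (LMI) and is usually regarded as tractable (Boyd et al., 1994; Ait Rami and Zhou, 2000). Consider, however, $n$ integrators, each with its own input:

$$
\mathrm dx_1=u_1\,\mathrm dt+4\sum_{j=1}^n x_j\,\mathrm dw_{1j},\qquad
\mathrm dx_i=u_i\,\mathrm dt+u_{i-1}\,\mathrm dw_{2i}\quad(2\le i\le n).
\tag{1}
$$

Continuous linear feedback stabilizes (1) at any decay rate. Yet for $n=10$, every sampled controller fails unless $h<10^{-154}$. Our contributions are as follows.

- We prove that (1) requires $h\le 2^{-2^{n-1}}$, even for nonlinear controllers with memory and arbitrary input waveforms between samples. Every stabilizing gain for continuous feedback has norm at least $2^{2^n}$ (Theorem 1).
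- We determine the worst case up to a logarithmic factor in the top exponent. For stabilizable systems with $n$ states, $n$ inputs and polynomial bit length, the largest required value of $\log\log(1/h)$ is $\Omega(n^2/\log n)$ and $O(n^2)$. Control-dependent noise alone gives the lower bound (Theorems 4 and 7).
- We reduce PosSLP and simple stochastic games to deciding stabilizability. We reduce parity games to estimating the best growth rate with error below $1/12$, for bounded coefficients (Theorems 8 and 9, Corollary 10). We know of no polynomial-time algorithm for any of these three problems.

The closest earlier results concern general semidefinite programs. Khachiyan's repeated-squaring example has only doubly exponentially large solutions (see Pataki and Touzov, 2024), and (1) realizes that mechanism in a control loop. Tarasov and Vyalyi (2008) reduce arithmetic circuit comparison to semidefinite feasibility. Allamigeon et al. (2018) and Bodirsky et al. (2025) encode stochastic games in semidefinite programs, and we borrow their device of exponentiating values so that averages become geometric means. Hardness of general LMIs does not imply hardness of the special LMI for state feedback, so the work here is to build the encodings from a plant and its noise.

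Within control, NP-hardness and superpolynomial bit length are known for static output feedback, a nonconvex problem (Ahmadi et al., 2026; Liu, 2026). Singly exponential lower bounds are known for learning to control underactuated systems (Tsiamis et al., 2022).

Section 2 formulates the problem. Section 3 analyzes the sampling period, and Section 4 the computational complexity. Section 5 evaluates the bounds for (1), and Section 6 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $e_i$ is the $i$-th unit vector. For symmetric $P$ we write $P[y]=y^\top Py$, and $P\succ0$ ($P\succeq0$) means positive (semi)definite. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2. Problem Formulation

We use the model of Bian et al. (2016) and W. Cao et al. (2024):

$$
\mathrm dx=(Ax+Bu)\,\mathrm dt+B\Big(\sum_iF_ix\,\mathrm dw_{1i}+\sum_iG_iu\,\mathrm dw_{2i}\Big).
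\tag{2}
$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and the finitely many Brownian motions are independent and standard with respect to a filtration $(\mathcal F_t)$. In all our examples the columns of $B$ include $e_1,\dots,e_n$, so $BF_i$ and $BG_i$ can be prescribed freely. For rational data, $L$ denotes the total bit length of all the matrices.

A control is a progressively measurable process with $\mathbb E\int_0^T\|u\|^2\mathrm dt<\infty$ for all $T$. Its cost from $x(0)=x_0$ is

$$
J(x_0;u)=\mathbb E\int_0^\infty\big(\|x\|^2+\|u\|^2\big)\,\mathrm dt .
$$

Other positive definite weights give the same controls of finite cost. Put

$$
\Pi_P=\sum_iF_i^\top B^\top PBF_i,\qquad \Sigma_P=\sum_iG_i^\top B^\top PBG_i .
$$

Itô's formula gives

$$
\frac{\mathrm d}{\mathrm dt}\,\mathbb E\,P[x]=\mathbb E\big(2x^\top P(Ax+Bu)+\Pi_P[x]+\Sigma_P[u]\big).
\tag{3}
$$

If $J<\infty$, then $\mathbb E\|x(t)\|^2$ and its derivative are integrable, so $\mathbb E\|x(t)\|^2\to0$.

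**Definition (Admissible gain).** A matrix $K$ is *admissible* if $u=-Kx$ gives $\mathbb E\|x(t)\|^2\to0$ for all $x_0$. The system is *stabilizable* if it has an admissible gain. Its *best growth rate* is

$$
\gamma^*=\inf_K\ \limsup_{t\to\infty}\frac1t\log\max_{\|x_0\|=1}\mathbb E\|x(t)\|^2 .
$$

Define

$$
\mathcal L_K(P)=(A-BK)^\top P+P(A-BK)+\Pi_P+K^\top\Sigma_PK .
$$

The following are equivalent (Damm, 2004): $K$ is admissible; the second moment decays exponentially; $\mathcal L_K(P)\prec0$ for some $P\succ0$; and $\mathcal L_K(P)=-I$ for some $P\succ0$. Stabilizability is also equivalent to the existence of a solution $P\succ0$ of the Riccati equation that PI solves (Ait Rami and Zhou, 2000):

$$
A^\top P+PA+\Pi_P-PB(I+\Sigma_P)^{-1}B^\top P+I=0 .
\tag{4}
$$

**Definition (Critical sampling period).** A control *has period $h$* if its restriction to each interval $[kh,(k+1)h)$ is $\mathcal F_{kh}$-measurable. The system is *$h$-stabilizable* if for every $x_0$ some control of period $h$ has finite cost. The *critical period* $h^*$ is the supremum of all such $h$.

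This definition covers every controller, learning or not, whose only measurements are $x(0),x(h),x(2h),\dots$.

**Remark.** In W. Cao et al. (2024), $h$ is the spacing of the data used to compute integrals, while the feedback acts continuously. Here the sampled measurements also supply the feedback. Their estimate concerns a fixed system as $h\to0$, and our results do not contradict it.

We address three questions.

**Q1:** Can a simple system with small coefficients force an extremely small period?

**Q2:** What is the smallest critical period among stabilizable systems of a given size?

**Q3:** How hard is it to decide whether an admissible gain exists?

## 3. Sampling Period Analysis

We answer **Q1** with system (1), for which $A=0$ and $B=I$. Removing the noise from one state takes control energy, which becomes noise in the next state. Relative to the total state energy, the amount is squared at each stage.

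**Theorem 1.** *For every $n\ge2$, system (1) has the following properties.*

1. *$\gamma^*=-\infty$.*
2. *Every admissible gain satisfies $\|K\|\ge2^{2^n}$.*
3. *$h^*\le2^{-2^{n-1}}$.*

**Proof.** Given $\alpha>0$, set $p_1=1$ and $p_{i+1}=p_i^2/(16+\alpha)$ for $1\le i\le n$. Use $u_i=-(p_i/p_{i+1})x_i$ and $P=\operatorname{diag}(p_1,\dots,p_n)\preceq I$. By (3),

$$
\frac{\mathrm d}{\mathrm dt}\mathbb E P[x]\le\mathbb E\sum_i\Big(16-\frac{p_i^2}{p_{i+1}}\Big)x_i^2=-\alpha\,\mathbb E\|x\|^2\le-\alpha\,\mathbb EP[x].
$$

This proves part 1.

Now take any control of finite cost from $x_0=e_1$. Define

$$
s_i=\mathbb E\int_0^\infty x_i^2\,\mathrm dt,\qquad s=\sum_is_i>0,\qquad f_1=1+16s,\qquad f_{i+1}=\mathbb E\int_0^\infty u_i^2\,\mathrm dt .
$$

For $i\le n$, the number $f_i$ is $x_i(0)^2$ plus the total expected quadratic variation of $x_i$. Since $\mathbb Ex_i(t)^2\to0$, Itô's formula and the Cauchy–Schwarz inequality give

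$$
f_i=-2\,\mathbb E\int_0^\infty x_iu_i\,\mathrm dt\le2\sqrt{s\,f_{i+1}} .
$$

Thus $f_{i+1}/(4s)\ge(f_i/(4s))^2$. As $f_1/(4s)\ge4$, we obtain

$$
f_i\ge4s\cdot2^{2^i}\qquad(1\le i\le n+1).
\tag{5}
$$

If $u=-Kx$, then $f_{n+1}\le\|K\|^2s$, which proves part 2.

Suppose instead that the control has period $h$. For $t\in[kh,(k+1)h]$ put $\bar x_i(t)=x_i(kh)+\int_{kh}^tu_i$. This variable is $\mathcal F_{kh}$-measurable, and $x_i-\bar x_i$ is a martingale starting from zero. Hence

$$
\mathbb Ex_i(t)^2=\mathbb E\bar x_i(t)^2+\mathbb E\big(\langle x_i\rangle_t-\langle x_i\rangle_{kh}\big).
\tag{6}
$$

Let $H_k=[kh,kh+h/2]$. Apply (6) first with $i=n-1$ and $t=(k+1)h$. Then apply it with $i=n$ and integrate over the second half of each interval. Summing over $k$ gives

$$
f_{n-1}\le\sum_{k\ge0}\mathbb Ex_{n-1}(kh)^2,\qquad
\sum_{k\ge0}\mathbb E\int_{H_k}u_{n-1}^2\,\mathrm dt\le\frac{2s_n}h .
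\tag{7}
$$

Every absolutely continuous function $y$ satisfies

$$
y(kh)^2\le\frac2h\int_{H_k}y^2+2\int_{H_k}|yy'| .
$$

Take $y=\bar x_{n-1}$, take expectations and sum over $k$. By (6), (7) and Cauchy–Schwarz,

$$
f_{n-1}\le\frac{2s_{n-1}}h+2\sqrt{\frac{2s_{n-1}s_n}h}\le s\Big(\frac2h+\sqrt{\frac2h}\Big).
$$

With (5), this gives $4\cdot2^{2^{n-1}}\le2/h+\sqrt{2/h}$. In particular $2/h\ge1$, so the right side is at most $4/h$. Part 3 follows. ∎

We turn to **Q2** and first find a period that always suffices.

**Lemma 2 (Sample and hold).** *Let $P\succeq0$ and $\mathcal L_K(P)\preceq-I$. Let $M\ge2$ bound $\|A\|$, $\|B\|$, $\|K\|$, $\|P\|$, $\sum_i\|F_i\|^2$ and $\sum_i\|G_i\|^2$. Then the control $u(t)=-Kx(kh)$ on $[kh,(k+1)h)$ has finite cost whenever $h\le M^{-C}$.*

**Proof.** Consider one interval, with initial state $\xi$, and put $e=x-\xi$. For an absolute constant $a$, Itô's formula gives

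$$
\frac{\mathrm d}{\mathrm dt}\mathbb E\|e\|^2\le M^a\big(\mathbb E\|e\|^2+\|\xi\|^2\big).
$$

Hence $\mathbb E\|e(t)\|^2\le2M^at\|\xi\|^2$ for $t\le M^{-a}$. Expanding (3) around $x=\xi$, and enlarging $a$ if necessary,

$$
\frac{\mathrm d}{\mathrm dt}\mathbb EP[x]\le\mathcal L_K(P)[\xi]+M^a\,\mathbb E\big(\|e\|\|\xi\|+\|e\|^2\big)\le-\tfrac12\|\xi\|^2
$$

for $t\le M^{-C}$. Conditioning at each sampling time and summing gives $\frac h2\sum_k\mathbb E\|x(kh)\|^2\le P[x_0]$. The cost on the $k$-th interval is at most a fixed multiple of $h\,\mathbb E\|x(kh)\|^2$. ∎

**Lemma 3 (Basu et al., 2006, Chapter 13).** *Consider polynomial equations of degree at most four in $k$ variables, with integer coefficients of at most $\tau$ bits. If they have a real solution, they have one of norm at most $2^{\tau2^{Ck}}$.*

**Theorem 4.** *A stabilizable system with rational data of bit length $L$ is $h$-stabilizable for every*

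$$
h\le2^{-L\,2^{Cn(n+m)}} .
$$

**Proof.** The equation $\mathcal L_K(YY^\top)=-I$ has a real solution $(K,Y)$ with $Y\in\mathbb R^{n\times n}$. It has degree at most four in $n(n+m)$ variables. After clearing denominators, its coefficients have $O(L)$ bits. Lemma 3 gives a solution to which Lemma 2 applies with $\log_2M\le L\,2^{Cn(n+m)}$. ∎

**Remark.** Suppose an admissible rational gain with at most $L$ bits is supplied. Then $P$ solves a rational linear system, and Lemma 2 gives $h^*\ge2^{-\operatorname{poly}(L)}$. Assuming a known initial gain of modest bit length therefore excludes the behavior in Theorem 1.

For $m=n$, Theorem 4 has $n^2$ in the top exponent, whereas Theorem 1 has $n$. To approach $n^2$ we make the off-diagonal entries of the value matrix carry out a computation.

Fix $d\ge1$. A *constant* is a rational symmetric $d\times d$ matrix of norm less than one. A *formula* is built from constants and symmetric variables $Z_1,\dots,Z_r$ by the operations

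$$
-Z,\qquad O^\top ZO\quad(O\text{ a permutation matrix}),\qquad Z^2,\qquad\tfrac12(Z+Z').
$$

These operations preserve the open unit ball. They also yield a product,

$$
Z\circ Z'=\tfrac12\Big[\big(\tfrac{Z+Z'}2\big)^2-\big(\tfrac{Z-Z'}2\big)^2\Big]=\tfrac14(ZZ'+Z'Z).
\tag{8}
$$

We use the Cayley transform $\varphi(Z)=(I+Z)(I-Z)^{-1}$, familiar from passive networks. For $\|Z\|<1$ it is positive definite, and $\varphi(-Z)=\varphi(Z)^{-1}$. A minimum of noise costs is monotone and concave in $P$, which prevents direct subtraction or squaring. We avoid this obstacle by storing both $\varphi(Z)$ and $\varphi(-Z)$.

**Lemma 5 (Encoding equations in noise).** *Let $g_1,\dots,g_r$ be formulas with a bounded number of operations each, and let $E_1,\dots,E_r$ be constants. Suppose that*

$$
Z_i=f_i(Z):=\tfrac12\big(g_i(Z_1,\dots,Z_r)+E_i\big),\qquad1\le i\le r,
\tag{9}
$$

*has a symmetric solution with all $\|Z_i\|<1$. Put $\lambda=\varphi(Z_1)_{11}$. From the equations (9) one can construct, in polynomial time, a rational system with $n=m=O(rd)$, $B=I$, diagonal $A$ and no state-dependent noise, such that:*

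1. *the system is stabilizable if and only if $\lambda<1$;*
2. *if $\lambda<1$, then $h^*\le2(1/\lambda-1)$.*

**Proof.** *Step 1: quadratic forms for formulas.* Let $P\succ0$ have size $1+2rd$. Denote its first diagonal entry by $p_0$, and its remaining diagonal $d\times d$ blocks by $P_i^+,P_i^-$. For each formula $f$, define quadratic forms $T_f^\pm=T_f^\pm(P)$ recursively:

$$
\begin{aligned}
f=Z_i:&\quad T_f^\pm=P_i^\pm,\\
f=E:&\quad T_f^\pm=p_0\,\varphi(\pm E),\\
f=-g:&\quad T_f^\pm=T_g^\mp,\\
f=O^\top gO:&\quad T_f^\pm=O^\top T_g^\pm O,\\
f=g^2:&\quad T_f^+=\tfrac12(T_g^++T_g^-),\qquad
T_f^-[y]=\min_v\tfrac12\big(T_g^+[y+v]+T_g^-[y-v]\big),\\
f=\tfrac12(g+g'):&\quad T_f^\pm[y]=\min_v\Big\{\tfrac12\big(T_g^\pm[y+v]+T_{g'}^\pm[y-v]\big)+p_0\|v\|^2\Big\}.
\end{aligned}
$$

All these forms are nondecreasing in $P$. Let $\bar P$ be block diagonal, with $p_0=1$ and $\bar P_i^\pm=\varphi(\pm Z_i)$. We claim that

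$$
T_f^\pm(\bar P)=\varphi\big(\pm f(Z)\big).
\tag{10}
$$

We use induction on $f$. The first four rules are immediate. For the last two, recall the variational formula for the harmonic mean of positive definite matrices (Anderson and Duffin, 1969):

$$
\min_v\tfrac12\big(\Theta[y+v]+\Theta'[y-v]\big)=\mathsf H(\Theta,\Theta')[y],\qquad
\mathsf H(\Theta,\Theta')=2\big(\Theta^{-1}+\Theta'^{-1}\big)^{-1}.
$$

The arithmetic mean of $\varphi(Z)$ and $\varphi(-Z)$ is $\varphi(Z^2)$, and their harmonic mean is $\varphi(-Z^2)$. This handles squaring. For averaging, use

$$
\tfrac12\big(\|y+v\|^2+\|y-v\|^2\big)=\|y\|^2+\|v\|^2,\qquad\varphi(Z)+I=2(I-Z)^{-1}.
$$

If $g$ and $g'$ have values $Z$ and $Z'$, these identities give

$$
T_f^\pm+I=\mathsf H\big(\varphi(\pm Z)+I,\ \varphi(\pm Z')+I\big)=2\Big(I\mp\frac{Z+Z'}2\Big)^{-1}.
$$

This proves (10).

For $u=(u_0,(u_i^\pm))\in\mathbb R^{1+2rd}$, define

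$$
T(P)[u]=(P_1^+)_{11}\,u_0^2+\sum_{i,\pm}T_{f_i}^\pm(P)[u_i^\pm].
$$

By (9) and (10), $T(\bar P)$ equals $\bar P$ except that its first diagonal entry is $\lambda$.

*Step 2: the system.* Unfold the recursion, using separate minimization variables for each occurrence of a subformula, and collect these variables in a vector $v$ of dimension $O(rd)$. We obtain

$$
T(P)[u]=\min_v\sum_jP\Big[D_j\binom uv\Big]
\tag{11}
$$

for matrices $D_j$ that do not depend on $P$.

The $D_j$ can be taken rational and found in polynomial time. Indeed, an $LDL^\top$ factorization writes each form $\varphi(\pm E)[y]$ as a positive rational combination of squares. Each weight $a/b=ab/b^2$ is a sum of polynomially many rational squares, by the binary expansion of $ab$.

Consider the system with inputs $(u,v)$ given by

$$
\mathrm dx=\big(\tfrac12x+u\big)\mathrm dt+\sum_jD_j\binom uv\mathrm dw_j,\qquad
\mathrm d\zeta=(-\zeta+v)\,\mathrm dt .
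\tag{12}
$$

It has the required form. The stable filter $\zeta$ serves only to make $B=I$. By (3) and (11),

$$
\frac{\mathrm d}{\mathrm dt}\mathbb EP[x]\ge\mathbb E\big(P[x]+2x^\top Pu+T(P)[u]\big).
\tag{13}
$$

Equality holds for a suitable linear choice of $v$ as a function of $u$, since (11) is a least-squares problem.

*Step 3: stabilizability.* If $\lambda\ge1$, then $T(\bar P)\succeq\bar P$. The right side of (13) is then at least $\mathbb E\bar P[x+u]\ge0$, so no gain is admissible.

If $\lambda<1$, obtain $P$ from $\bar P$ by lowering $p_0$ to a value in $(\lambda,1)$. The first entry of $T(P)$ is $\lambda<p_0$. For $y\ne0$, insert the minimizer $v$ of $T_{f_i}^\pm(\bar P)[y]$ into the expression for $T_{f_i}^\pm(P)[y]$. The term involving $g_i$ does not increase, and the other terms decrease by

$$
(1-p_0)\Big(\tfrac12\varphi(\pm E_i)[y-v]+\|v\|^2\Big)>0 .
$$

Thus $T(P)\prec P$. With $u=-x$ and the minimizing $v$, the derivative in (13) equals $\mathbb E\,(T(P)-P)[x]$. Therefore $x$, and with it $\zeta$, decays exponentially in mean square.

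*Step 4: sampling.* Let $\lambda<1$, so that $T(\bar P)\succeq\lambda\bar P$. Take a control of period $h$ and condition on the start of a sampling interval, where $x=\xi$. The inputs on that interval are then deterministic. Put $y=\int_0^he^{-t/2}u\,\mathrm dt$. Variation of constants, the Itô isometry and Cauchy–Schwarz give

$$
\begin{aligned}
\mathbb E\bar P[x(h)]&\ge e^h\Big(\bar P[\xi+y]+\lambda\int_0^he^{-t}\bar P[u]\,\mathrm dt\Big)\\
&\ge e^h\Big(\bar P[\xi+y]+\frac\lambda h\bar P[y]\Big)\ge\frac{\lambda e^h}{\lambda+h}\,\bar P[\xi].
\end{aligned}
$$

If $h\ge2(1/\lambda-1)$, then $\lambda(e^h-1)\ge\lambda h(1+h/2)\ge h$. Hence $\mathbb E\bar P[x(kh)]$ is nondecreasing in $k$, and the cost is infinite whenever $x(0)\ne0$. ∎

It remains to find a bounded number of matrix equations whose solution has an extremely small nonzero entry. Formal language theory supplies them.

**Lemma 6 (Pierre, 1992).** *There is a fixed context-free language $\mathcal D$ with the following property. For every large $N$, some nondeterministic finite automaton with $N$ states accepts a word of $\mathcal D$, but accepts no word of $\mathcal D$ shorter than $2^{cN^2/\log N}$.*

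This is the lower bound in Pierre's theorem that generators of the context-free languages, such as the Dyck language on two pairs of brackets, have rational index $\exp\Theta(N^2/\log N)$.

**Theorem 7 (Worst-case sampling period).** *For every large $n$ there is a stabilizable rational system with $n$ states, $n$ inputs, $L\le n^C$, $B=I$, diagonal $A$ and only control-dependent noise, such that*

$$
h^*\le2^{-2^{cn^2/\log n}} .
$$

*Consequently, the least critical period $h_n^*$ among stabilizable rational systems with $n$ states, $n$ inputs and $L\le n^C$ satisfies*

$$
\frac{cn^2}{\log n}\le\log_2\log_2\frac1{h_n^*}\le C'n^2 .
$$

**Proof.** Fix a grammar in Chomsky normal form for the nonempty words of $\mathcal D$, with start symbol $S$ and at most $2^b$ rules. There is an integer $\beta$ such that the grammar has at most $\beta^\ell$ parse trees with $\ell$ leaves.

Take the automaton of Lemma 6. Let $H_a$ be its $0/1$ transition matrix for the letter $a$, and let $H_w$ be the product of these matrices along a word $w$. Put $\eta=2^{-b-3}$ and $\varepsilon=1/(4\beta N)$. For each nonterminal $U$, define

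$$
X_U=\sum_{\text{parse trees with root }U}\eta^{\ell-1}\varepsilon^\ell H_w ,
$$

where $w$ is the word of the tree and $\ell$ is its length. Since $\|H_w\|\le N^\ell$, the trees with $\ell$ leaves contribute at most $4^{-\ell}$ in norm. Hence $\|X_U\|\le1/3$. Splitting each tree at its root gives

$$
X_U=\eta\sum_{U\to VW}X_VX_W+\varepsilon\sum_{U\to a}H_a .
\tag{14}
$$

Let $\ell_0\ge2^{cN^2/\log N}$ be the length of a shortest accepted word of $\mathcal D$, and let an accepting path for it run from state $i$ to state $j$. All terms of the series are nonnegative, so

$$
0<(X_S)_{ij}\le\sum_{\ell\ge\ell_0}4^{-\ell}\le2^{-\ell_0}.
\tag{15}
$$

We now put (14) in the form (9), with $d=3N$. Let $\iota_{pq}(X)$ be the symmetric $3\times3$ block matrix with $X$ in block $(p,q)$, $X^\top$ in block $(q,p)$ and zeros elsewhere. By (8),

$$
\iota_{12}(X)\circ\iota_{23}(X')=\tfrac14\,\iota_{13}(XX').
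$$

Together with block permutations, this gives a fixed formula that maps $\iota_{12}(X)$ and $\iota_{12}(X')$ to $\frac14\iota_{12}(XX')$.

Use the variables $Z_U=\iota_{12}(X_U)$. Let $g_U$ be the average of $2^b$ terms, consisting of these products for the rules $U\to VW$, padded with zeros. Let $E_U=2\varepsilon\,\iota_{12}(\sum_{U\to a}H_a)$, which has norm at most $1/2$. Then (14) reads $Z_U=\frac12(g_U+E_U)$.

Multiply $Z_S$ in the same way by $\frac12\iota_{12}(e_1e_i^\top)$ on the left and by $\frac12\iota_{12}(e_je_1^\top)$ on the right. The resulting formula $Y$ has value $y\,\iota_{12}(e_1e_1^\top)$, where $y=(X_S)_{ij}/64$. Add the output equation $Z_1=\frac12(-Y^2+0)$. Then $Z_1$ is diagonal with first entry $-y^2/2$, and (15) gives

$$
\lambda=\frac{1-y^2/2}{1+y^2/2}<1,\qquad2\Big(\frac1\lambda-1\Big)\le4y^2\le2^{-\ell_0}.
$$

The number of equations and the sizes of the formulas depend only on the grammar. Lemma 5 therefore gives a stabilizable system of dimension $O(N)$ and polynomial bit length with $h^*\le2^{-\ell_0}$. Choose $N$ proportional to $n$, and pad with decoupled states $\mathrm d\zeta=(-\zeta+v)\,\mathrm dt$. The upper bound on $\log_2\log_2(1/h_n^*)$ follows from Theorem 4. ∎

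## 4. Computational Complexity Analysis

To answer **Q3**, we begin with exact arithmetic. An instance of *PosSLP* is a straight-line program that builds an integer from the constant $1$ using $+$, $-$ and $\times$. The question is whether this integer is positive. Allender et al. (2009) showed that PosSLP captures the power of polynomial-time computation with exact unit-cost arithmetic.

**Theorem 8.** *PosSLP reduces in polynomial time to deciding stabilizability of a rational system, and hence to deciding whether (4) has a positive definite solution. This holds even for $B=I$, diagonal $A$ and only control-dependent noise.*

**Proof.** Take $d=1$, so that $z\circ z'=zz'/2$. Represent each integer $a$ in the program by two variables with $y_a>0$ and $z_a=ay_a$. For the constant $1$, use $z=y=\frac12(0+\frac12)$. Products and sums are represented by

$$
ab:\ \big(z_a\circ z_b,\ y_a\circ y_b\big),\qquad
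a\pm b:\ \Big(\frac{z_a\circ y_b\pm z_b\circ y_a}2,\ \frac{y_a\circ y_b+0}2\Big).
$$

Halving both components preserves their ratio and puts the equations in the form (9). The equations are acyclic, so they have a solution in $(-1,1)$.

If $a$ is the result of the program, add the output equation $Z_1=\frac12(-z_a+0)$. Then $\lambda=\varphi(Z_1)<1$ exactly when $a>0$. Apply Lemma 5. ∎

Theorem 8 might suggest that the difficulty is confined to systems with $\gamma^*$ extremely close to zero. The next reduction leaves a gap around zero.

A *simple stochastic game* is a directed graph with a start vertex $o$ and two sinks, labeled $0$ and $1$. Every other vertex has two successors, between which the player Max, the player Min or a fair coin chooses. The value $\nu_i$ is the probability of reaching sink $1$ from $i$ under optimal play. The problem is to decide whether $\nu_o>1/2$. The game is *stopping* if a sink is reached almost surely under all strategies.

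We use the following facts from Condon (1992). The decision problem reduces in polynomial time to stopping games. Their values are rationals of polynomial bit length. Each $\nu_i$ is the maximum, minimum or average of the values of its successors, according to the type of $i$.

**Theorem 9.** *Let a stopping game have $N$ vertices and a non-sink start vertex with $|\nu_o-\frac12|\ge\delta$, for a given rational $\delta\in(0,\frac12]$. One can construct in polynomial time a system with $O(N+\log(1/\delta))$ states and inputs, $A=0$ and all entries in $\{0,\frac12,1,2\}$, such that*

$$
\nu_o<\tfrac12\ \Longrightarrow\ \gamma^*\le-\delta/3,\qquad\quad
\nu_o>\tfrac12\ \Longrightarrow\ \gamma^*\ge\delta/3 .
$$

*In the second case, the second moment from any nonzero initial state grows at rate at least $\delta/3$ under every control.*

**Proof.** *Step 1: four types of state.* Each state has one or two inputs of its own, and its drift is their sum. Say that a state or input coordinate $y$ *leaks into* $x_j$ with amplitude $a$ if $\mathrm dx_j$ contains a term $ay\,\mathrm dw$ with its own Brownian motion. Amplitudes are $1$ unless stated otherwise. For a positive vector $p$, we attach a number $t_i$ to each state $i$:

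| Type of $i$ | $x_i$ leaks into | Inputs of $i$ | $t_i$ |
|---|---|---|---|
| $\mathrm{avg}(j,l)$ | $x_j$ and $x_l$ | two, leaking into $x_j$ and $x_l$ respectively | $\sqrt{p_jp_l}$ |
| $\min(j,l)$ | $x_i$ | two, leaking into $x_j$ and $x_l$ respectively | $(p_j^{-1}+p_l^{-1})^{-1}$ |
| $\max(j,l)$ | $x_i$ | one, leaking into both $x_j$ and $x_l$ | $p_j+p_l$ |
| $\mathrm{shift}_\kappa(j)$, $\kappa=\pm1$ | $x_i$ | one, leaking into $x_j$ with amplitude $2^\kappa$ | $4^\kappa p_j$ |

For $P=\operatorname{diag}(p)$, both $\Pi_P$ and $\Sigma_P$ are diagonal. Minimizing (3) over each input gives

$$
\frac{\mathrm d}{\mathrm dt}\mathbb EP[x]\ge\mathbb E\sum_i\gamma_i\,p_ix_i^2,
\tag{16}
$$

with equality for a linear feedback. Here

$$
\gamma_i=\frac{p_j+p_l}{t_i}\Big(\frac{t_i}{p_i}-\frac{p_i}{t_i}\Big)\ \text{ for type avg},\qquad
\gamma_i=1-\frac{p_i}{t_i}\ \text{ otherwise}.
$$

Put $\varepsilon=\delta/3$ and $p_i=4^{\xi_i}$. We have $(p_j+p_l)/t_i\ge2$ for type avg, and $4^\varepsilon-1\ge1-4^{-\varepsilon}\ge\varepsilon$. Hence, for $\sigma=\pm1$, the condition

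$$
\sigma\,(\xi_i-\log_4t_i)\ge\varepsilon\quad\text{for all }i
\tag{17}
$$

implies $\sigma\gamma_i\le-\varepsilon$ for all $i$. By (16), the case $\sigma=1$ gives decay at rate $\varepsilon$ under a linear feedback. The case $\sigma=-1$ gives growth at rate $\varepsilon$ under every control.

*Step 2: the system.* Give each non-sink vertex a state of the corresponding type, with the same successors. Let $\Lambda=2^k$ be the least power of two that is at least $N2^N/\delta$.

Assign $\kappa=1$ to sink $1$ and $\kappa=-1$ to sink $0$. For each sink create states $q_0,\dots,q_k$, where $q_0$ stands for the sink itself, and write $q_{k+1}=o$. Let $q_0$ have type $\mathrm{shift}_\kappa(q_1)$. For $1\le j\le k$, let $q_j$ have type $\mathrm{avg}(q_0,q_{j+1})$.

Set $\sigma=1$ if $\nu_o<1/2$, and $\sigma=-1$ otherwise. It remains to exhibit a vector $\xi$ satisfying (17).

*Step 3: the game vertices.* Let $\tau_i$ be the largest expected number of steps from $i$ to a sink when the players cooperate. Under any positional strategies, a sink is reached within $N$ steps with probability at least $2^{-N}$. The maximum is attained by positional strategies, so $\tau_i\le N2^N$.

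At a player's vertex with successors $j,l$ we have $\tau_i=1+\max(\tau_j,\tau_l)$. At a coin vertex, $\tau_i=1+\frac12(\tau_j+\tau_l)$. At a sink, $\tau_i=0$. On all game vertices, including the sinks, define

$$
\xi_i=\Lambda(2\nu_i-1)+\sigma\tau_i .
$$

At a non-sink vertex, $\log_4t_i$ differs by at most $1/2$ from the maximum, minimum or average of $\xi_j$ and $\xi_l$, according to its type. The equations for $\nu$ and $\tau$ therefore give

$$
\sigma(\xi_i-\log_4t_i)\ge1-\tfrac12\ge\varepsilon .
$$

Moreover,

$$
-\sigma\xi_o\ge2\delta\Lambda-N2^N\ge\delta\Lambda=3\varepsilon\cdot2^k .
\tag{18}
$$

*Step 4: the two chains.* In the chain with sign $\kappa$ we have $\xi_{q_0}=\kappa\Lambda$. For $1\le j\le k$, set

$$
\xi_{q_j}=\kappa(\Lambda-2^{j-1})-\sigma b_j,\qquad b_j=(3\cdot2^{j-1}-2)\,\varepsilon .
$$

The first formula also holds for $j=k+1$ if we define $b_{k+1}=-\sigma\xi_o$. By (18), $b_{k+1}\ge(3\cdot2^k-2)\varepsilon$.

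The left side of (17) equals $b_1=\varepsilon$ at $q_0$. At $q_j$, for $1\le j\le k$, it equals $b_{j+1}/2-b_j\ge\varepsilon$. Thus (17) holds at every state. ∎

**Corollary 10.** *Consider systems with $A=0$ and entries in $\{0,\frac12,1,2\}$.*

1. *A polynomial-time test for stabilizability would solve simple stochastic games in polynomial time. So would an algorithm that distinguishes $\gamma^*\le-\varepsilon$ from $\gamma^*\ge\varepsilon$ in time polynomial in $L$ and $\log(1/\varepsilon)$.*
2. *A polynomial-time algorithm that distinguishes $\gamma^*\le-1/12$ from $\gamma^*\ge1/12$ would solve parity games in polynomial time.*

**Proof.** For part 1, take a stopping game and a polynomial bound $b$ such that $\nu_o$ has denominator at most $2^b$. Add $b+2$ coin vertices in front of $o$, so that the play moves to sink $0$ with probability $2^{-b-2}$ and to $o$ otherwise. The new value is at most $\frac12-2^{-b-3}$ if $\nu_o\le\frac12$, and at least $\frac12+2^{-b-2}$ otherwise. Apply Theorem 9 with $\delta=2^{-b-3}$.

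For part 2 we use the stopping construction of Chatterjee and Fijalkow (2011). We may assume that the parity game has $N$ vertices of out-degree two and priorities in $\{1,\dots,2N\}$. Max wins if the least priority seen infinitely often is even.

Put $\theta=2^{-\lceil\log_28N\rceil}$. On each visit to priority $a$, stop with probability $\theta^a$, at sink $1$ if $a$ is even and at sink $0$ if it is odd. Polynomially many coin vertices implement this, and the resulting game is stopping.

Fix a positional winning strategy for the winner of the parity game, and any positional reply. Until it stops, the play follows a path into a cycle whose least priority $a$ favors the winner. It stops before reaching a cycle vertex of priority $a$ with probability at most $N\theta$. From there, the expected number of laps begun is at most $\theta^{-a}$, and each lap ends in the wrong sink with probability at most $N\theta^{a+1}$.

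The winner therefore loses with probability at most $2N\theta\le1/4$. Best replies in a stopping game can be taken positional, so the value is at least $3/4$ if Max wins and at most $1/4$ otherwise. Apply Theorem 9 with $\delta=1/4$. ∎

**Remark.** These reductions are consistent with the usual polynomial bounds for LMI solvers. Those bounds depend on the logarithm of the size or conditioning of a feasible point. Theorem 1 shows that the logarithm of the size of every admissible gain can be exponential in $n$.

## 5. Numerical Illustration

The table evaluates the bounds of Theorem 1 for system (1). No simulation is involved.

| $n$ | Upper bound on $h^*$ | Lower bound on the norm of an admissible gain |
|---|---|---|
| 4 | $4.0\times10^{-3}$ | $6.5\times10^{4}$ |
| 6 | $2.4\times10^{-10}$ | $1.8\times10^{19}$ |
| 8 | $3.0\times10^{-39}$ | $1.1\times10^{77}$ |
| 10 | $7.5\times10^{-155}$ | $1.7\times10^{308}$ |

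For $n\ge11$, no admissible gain can be stored in IEEE double precision. Lemma 2, applied to the feedback in Theorem 1 with $\alpha=1$, gives $h^*\ge2^{-C2^n}$. Thus $\log(1/h^*)$ has exact order $2^n$ for this system. Without the noise, $u=-x(kh)/h$ brings the same plant to rest in one period, for every $h$.

## 6. Conclusion and Discussion

Under multiplicative noise, the sampling period needed for finite LQR cost can be doubly exponentially small in the dimension, even for a known and fully actuated plant. For stabilizable systems with $n$ states, $n$ inputs and polynomial bit length, the worst case is $2^{-2^{n^{2+o(1)}}}$. Deciding whether the admissible gain required by PI exists is at least as hard as PosSLP and simple stochastic games.

The results have several limits. A factor $\log n$ separates the two sides of Theorem 7. The complexity results are reductions, and we prove neither a superpolynomial time bound for the decision problem nor completeness for a complexity class. The constructions use exact zeros or exact identities among the coefficients, so they say nothing about typical plants. Finally, the lower bounds on the sampling rate concern controllers whose feedback uses the samples. They do not bound the data spacing needed by a learner that also has continuous feedback.
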